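# Reducing FCR Markets to Uniform-Price Auctions: A Merit-Order Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The European Frequency Containment Reserve (FCR) market clears several countries at once, under limits on their imports and exports. Potfer, Wan and Gruet showed that a provider based in one country can nevertheless treat it as a single uniform-price auction. We give a shorter proof of this theorem, based on a formula for the opposing bids: keep a fixed range of ranks from each foreign merit order, merge these ranges, keep a fixed range of the result, and add the domestic competitors. A count of accepted bids then shows that the market selects the cheapest bids of this auction. The proof needs no monotonicity lemma, never varies a bid, and covers every way of breaking ties.

## 1 Introduction

Grid operators buy reserve capacity in advance so that they can respond to sudden imbalances between production and consumption. In Europe, the fastest of these reserves, the FCR, is bought jointly by several countries. Each country can trade only a limited amount with the others, so national prices may separate.

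A provider who wants to learn how to bid must understand how its price and its sales depend on its offer. Potfer, Wan and Gruet (2026, Theorem 1), cited below as PWG, answer this with a reduction. Once the other offers are fixed, the provider faces an ordinary uniform-price auction against a suitable list of opposing bids. Their application of online learning rests on this theorem, and this note simplifies its proof.

Our starting point is that trade limits act on the *ranks* of bids. A country with demand $D$ and capacity $T$ always buys its $D-T$ cheapest units and never buys beyond rank $D+T$. Only the bids in between compete across the border.

### 1.1 Literature review

Learning to bid in repeated uniform-price auctions was studied by Brânzei et al. (2023) and Potfer et al. (2024). PWG carry this work over to the FCR market and combine it with the algorithm of Zimmert et al. (2019). Theirs is the only earlier proof of the reduction that we know of. It first establishes a monotonicity lemma by comparing optimal costs under forced allocations. It then defines the opposing bids as acceptance thresholds on families of test offers, extends these thresholds to all offers, and identifies the price through two further perturbations of the bids.

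The economic ideas we use are classical. The clearing constraints describe a spatial price equilibrium in the tradition of Samuelson (1952), studied with strategic agents by Babaioff et al. (2009). Replacing the rest of a network by one curve is the residual demand approach, developed under transmission constraints by Xu (2009). Our ranges of ranks are a discrete form of the market-coupling practice of truncating net export curves and adding them. Capping equilibrium prices, as in Step 2 below, is in the spirit of the lattice argument of Shapley and Shubik (1971). The proof uses no result from any of these works.

### 1.2 Our Contributions

We give (i) an explicit formula for the opposing bids, computed by sorting and without clearing any market, and (ii) a direct proof of the reduction whose only lemma is a count of ranks. The thresholds and the monotonicity lemma of PWG become consequences of the theorem. We do not revisit their regret analysis.

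Section 2 recalls the model and states the theorem. Section 3 works through an example, and Section 4 concludes. The appendix contains the complete proof, followed by two examples explaining how the original statement must be read when bids are tied.

## 2 FCR Market Model and Reduction to an Auction

Each country $r\in\mathcal S$ has an integer demand $D_r\ge 1$ and an integer transmission capacity $T_r\ge0$. Each provider belongs to a single country $r$ and submits $D_r+T_r$ unit bids from a finite grid $\mathcal B\subset[0,1]$. Let $A_r$ be the list of all bids submitted in $r$. Lists are sorted in non-decreasing order, ranks start at $1$, and unions of lists keep multiplicities.

### 2.1 Clearing the market

An *outcome* consists of a set of accepted bids, national prices $p_r\in\mathcal B$, and a reference price $p\in\mathcal B$. We write $D_r+e_r$ for the number of accepted bids in $A_r$, so that $e_r$ is the net export of $r$. A price *separates* a list if it is at least every accepted bid and at most every rejected bid of that list.

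An outcome is *admissible* if, for every country $r$:

- **(C1)** $|e_r|\le T_r$, and $\sum_{r'}e_{r'}=0$.
- **(C2)** $p_r$ separates $A_r$.
- **(C3)** $p_r\le p$ if $e_r>-T_r$, and $p_r\ge p$ if $e_r<T_r$.

The market chooses an admissible outcome that minimizes the total payment $\sum_r(D_r+e_r)p_r$. As in PWG, it is assumed to clear.

This is problem (1)–(5) of PWG written in net exports. Valid bilateral transfers give (C1). Conversely, any vector satisfying (C1) is realized by shipping directly from exporters to importers. Condition (C2) is their (4), the definition of $e_r$ is their (5), and these two imply their (2). Condition (C3) is their (3). When $T_r=0$ the cases of their (3) overlap, and we read it as placing no constraint on the isolated country.

### 2.2 The principal

Fix a provider $j$ in country $s$, called the *principal*, and let $K:=D_s+T_s$. Its bids are $\mathbf b_j$, those of its domestic competitors are $\mathbf b_{-j,s}$, and the foreign bids are $\mathbf b_{-s}$. If $x_j$ of its bids are accepted, its utility is $\sum_{l\le x_j}(p_s-c_l)$, where the $c_l$ are its marginal costs.

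When nothing is bought in $s$, the payment may leave $p_s$ undetermined. We therefore define a *clearing outcome* as an admissible outcome that minimizes the payment and, subject to that, $p_s$. The proof shows that this second criterion matters only when nothing is bought in $s$.

### 2.3 Reduction to a Uniform Auction

**Uniform-price auction.** Against opposing bids $\boldsymbol\beta$, the $K$-unit auction selects $K$ lowest bids of $\mathbf b_j\cup\boldsymbol\beta$. Its price $p^{\mathrm U}$ is the highest selected bid, and the allocation $x^{\mathrm U}$ is the number of selected bids of the principal. Ties can affect $x^{\mathrm U}$ but not $p^{\mathrm U}$. PWG break them in the principal's favor in both mechanisms.

**Opposing bids.** For a list $A$ and integers $d,t\ge0$, the *window* $W(A;d,t)$ consists of the entries of $A$ whose rank $k$ satisfies $d-t<k\le d+t$. Define

$$
F:=\bigcup_{r\ne s}W(A_r;D_r,T_r),\qquad M:=\sum_{r\ne s}\min(D_r,T_r),\qquad G:=W(F;M,T_s).
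$$

Here $M$ is the most that the other countries can import together. If $T_s>M$, then $T_s-M$ of the $K$ units can never be sold from $s$, and we let $Z$ consist of that many placeholder bids at price $-1$. Otherwise $Z$ is empty. Set

$$
\boldsymbol\beta:=\mathbf b_{-j,s}\cup G\cup Z .
$$

This list is obtained from $(\mathbf b_{-j,s},\mathbf b_{-s})$ by sorting, and does not depend on $\mathbf b_j$.

**Theorem 1.** *For every offer $\mathbf b_j$ of the principal:*

- *Every clearing outcome has $p_s=p^{\mathrm U}(\mathbf b_j,\boldsymbol\beta)$.*
- *The allocations $x_j$ of the clearing outcomes are exactly the allocations $x^{\mathrm U}(\mathbf b_j,\boldsymbol\beta)$ that the auction can produce.*

*In particular, the two mechanisms give the principal the same price, allocation and utility when both break ties in its favor, or when both break them against it.*

Since the sets of possible allocations coincide, any other tie-breaking rule in one mechanism, deterministic or random, can be matched in the other.

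*Proof sketch.* In an admissible outcome, $p$ separates $F$, and hence $p_s$ separates $G$. There are $D_s+e_s$ accepted bids in $A_s$ and $T_s-e_s$ in $G\cup Z$, which makes $K$ whatever the export $e_s$ is. So the market accepts $K$ lowest bids of the auction. Minimizing the payment pushes $p_s$ down to the highest of them, and bids tied at that price can be exchanged at no cost. Appendix A.2 gives the details. ∎

**Normal form.** To obtain a vector $(\beta_1,\dots,\beta_K)$ as in PWG, keep the $K$ lowest opposing bids, since no more can be selected. If there are fewer than $K$, pad with bids at $1$, which are never selected under their assumption that $p_s<1$.

With ties in its favor, the principal sells its $m$-th unit exactly when at most $K-m$ opposing bids are strictly below $b_{j,m}$. Theorem 1 thus gives

$$
x_j=\sum_{m=1}^K\mathbf 1\{b_{j,m}\le\beta_{K-m+1}\}. \tag{1}
$$

This is the threshold formula of PWG. Their monotonicity lemma follows, because lowering an accepted bid or raising a rejected one changes no term of the sum.

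## 3 Numerical Example

Take three countries, each with capacity $1$.

- Country $s$ has demand $2$, and the principal's one competitor there bids $(0.7,1,1)$.
- Country 1 has demand $3$ and bids $(0.1,0.2,0.3,0.8)$, so its window is $(0.3,0.8)$.
- Country 2 has demand $2$ and bids $(0.1,0.4,0.6)$, so its window is $(0.4,0.6)$.

Then $F=(0.3,0.4,0.6,0.8)$, $M=2$ and $G=(0.4,0.6)$. In normal form, $\boldsymbol\beta=(0.4,0.6,0.7)$. This one vector describes the market whether $s$ is at its export limit, unconstrained, or at its import limit.

| $\mathbf b_j$ | $(e_s,e_1,e_2)$ | $(p_s,p_1,p_2)$ | $x_j$ | $(p^{\mathrm U},x^{\mathrm U})$ |
|---|---|---|---|---|
| $(0.1,0.1,0.2)$ | $(1,0,-1)$ | $(0.2,0.3,0.3)$ | $3$ | $(0.2,3)$ |
| $(0.2,0.5,0.9)$ | $(0,0,0)$ | $(0.5,0.5,0.5)$ | $2$ | $(0.5,2)$ |
| $(0.8,0.9,0.9)$ | $(-1,0,1)$ | $(0.7,0.6,0.6)$ | $0$ | $(0.7,0)$ |

## 4 Conclusion

A provider in the FCR market competes with its domestic rivals and with at most $2T_s$ foreign bids, which can be identified by rank before the market clears. Once these bids are written down, the reduction can be checked on the clearing outcome itself. The argument uses the fact that the model has one trade limit per country. Limits on individual borders would call for a different construction.

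## References

- Babaioff, M., Nisan, N., Pavlov, E., 2009. Mechanisms for a spatially distributed market. *Games and Economic Behavior* 66, 660–684.
- Brânzei, S., Derakhshan, M., Golrezaei, N., Han, Y., 2023. Learning and collusion in multi-unit auctions. *NeurIPS*.
- Potfer, M., Baudry, D., Richard, H., Perchet, V., Wan, C., 2024. Improved learning rates in multi-unit uniform price auctions. *NeurIPS*.
- Potfer, M., Wan, C., Gruet, P., 2026. Learning to bid in FCR markets: A best-of-both-worlds approach. arXiv:2605.31070.
- Samuelson, P.A., 1952. Spatial price equilibrium and linear programming. *American Economic Review* 42, 283–303.
- Shapley, L.S., Shubik, M., 1971. The assignment game I: The core. *International Journal of Game Theory* 1, 111–130.
- Xu, L., 2009. *Analyzing strategic behaviors in electricity markets via transmission-constrained residual demand*. Ph.D. thesis, University of Texas at Austin.
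- Zimmert, J., Luo, H., Wei, C.-Y., 2019. Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*.

## A Appendix

### A.1 A counting lemma for windows

**Lemma 1.** *Suppose the accepted bids of $A$ are its first $d+e$ entries, where $|e|\le t$. Then $W(A;d,t)$ contains:*

1. *exactly $\min(d,t)+e$ accepted bids;*
2. *no accepted bid if $e=-t$, and no rejected bid if $e=t$;*
3. *the last accepted bid of $A$, if there is one and $e>-t$.*

*Proof.* The accepted bids of the window are those of rank $\max(d-t,0)<k\le d+e$. Its rejected bids have rank $d+e<k\le d+t$. All three claims follow from these ranges. ∎

### A.2 Equivalence with the uniform-price auction

*Proof of Theorem 1.* Fix $\mathbf b_j$ and a clearing outcome. In every list, place accepted bids before rejected bids of the same value. This changes no value in any window, and it ensures that accepted bids come first in any list separated by a price. Count the placeholders in $Z$ as accepted. The bids in the auction are $\mathbf b_j\cup\boldsymbol\beta=A_s\cup G\cup Z$.

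**Step 1 (allocation).** Let $a\in F$ be a bid from country $r$. By (C1) and (C2), Lemma 1 applies to $W(A_r;D_r,T_r)$ with $e=e_r$. Together with (C2) and (C3), it gives

$$
\begin{aligned}
a\text{ accepted}&\ \Longrightarrow\ e_r>-T_r\ \text{ and }\ a\le p_r\le p,\\
a\text{ rejected}&\ \Longrightarrow\ e_r<T_r\ \text{ and }\ a\ge p_r\ge p.
\end{aligned}\tag{2}
$$

Thus $p$ separates $F$, which has $\sum_{r\ne s}\bigl(\min(D_r,T_r)+e_r\bigr)=M-e_s$ accepted bids. So Lemma 1 also applies to $G=W(F;M,T_s)$, with $e=-e_s$. For $a\in G$, it gives with (C3)

$$
\begin{aligned}
a\text{ accepted}&\ \Longrightarrow\ e_s<T_s\ \text{ and }\ p\le p_s,\\
a\text{ rejected}&\ \Longrightarrow\ e_s>-T_s\ \text{ and }\ p\ge p_s.
\end{aligned}\tag{3}
$$

By (2), (3) and (C2), $p_s$ separates $A_s\cup G\cup Z$. The number of accepted bids in this list is

$$
(D_s+e_s)+\bigl(\min(M,T_s)-e_s\bigr)+\max(T_s-M,0)=K.
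$$

They are therefore $K$ lowest bids of the auction. Hence $x_j$ is an auction allocation, and the highest of these bids, $q:=p^{\mathrm U}$, satisfies $q\le p_s$. Also $q\in\mathcal B$, because $|Z|<K$.

**Step 2 (price).** We lower $p_s$ to $q$ while keeping the same accepted bids, preserving admissibility, and raising no price.

If $e_s=T_s$, then (C3) puts no lower bound on $p_s$, and we simply replace $p_s$ by $q$.

If $e_s<T_s$, let $R$ consist of $s$ and all countries $r$ with $e_r>-T_r$. By Lemma 1(3), $F$ contains the last accepted bid of each foreign country in $R$, and $G$ contains the last accepted bid of $F$, whenever these bids exist. So every accepted bid from $R$ is at most $q$. Replace $p$, and each $p_r$ with $r\in R$, by its minimum with $q$. This preserves (C2). It preserves (C3) in $R$, because $\min(\cdot,q)$ is non-decreasing. Outside $R$, condition (C3) asks at most that $p_r\ge p$, which remains true.

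In both cases the payment does not increase. The definition of a clearing outcome then forces $p_s=q$. If any unit is bought in $s$, minimality of the payment alone forces this, since $q<p_s$ would give a strict saving.

**Step 3 (ties).** It remains to show that every auction allocation $y$ occurs in a clearing outcome. Two selections of $K$ lowest bids differ only in bids equal to $p_s$. So if $y>x_j$, some rejected bid of the principal and some accepted opposing bid $a$ both equal $p_s$. If $y<x_j$, the same holds with "accepted" and "rejected" interchanged. Exchange the statuses of these two bids.

If $a$ is domestic, (C1)–(C3) still hold. Otherwise $a\in G$ comes from a country $r\ne s$. Then (2) and (3) place $p_r$ and $p$ between $a$ and $p_s$, so $a=p_r=p=p_s$, and (C2) and (C3) survive the exchange. So does (C1), since the strict inequalities in (2) and (3) leave room to shift that one unit between $r$ and $s$.

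Neither the prices nor the payment have changed. We thus have a clearing outcome whose allocation is one unit closer to $y$, and repeating the argument reaches $y$. ∎

### A.3 Two remarks on the original statement

These remarks are not needed for the proof. Each concerns a literal reading of PWG under which no choice of opposing bids would work.

**Several bids at the clearing price.** PWG define the auction as selecting $K$ lowest bids, and their proof uses the resulting rule (1). We have followed this definition. They also display the formula $x^{\mathrm U}=|\{k:b_{j,k}\le p^{\mathrm U}\}|$, which can overcount when several of the principal's bids equal the price.

For example, take two countries with all demands and capacities equal to $1$. The principal is alone in its country and bids $(0.5,0.5)$, and the foreign bids are $(0.1,0.9)$. The market gives $p_s=0.5$ and $x_j=1$. At that price the displayed formula gives $2$, whatever $\boldsymbol\beta$ is.

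**Placeholders.** PWG take the opposing bids in $\mathcal B$, and ours lie there whenever $T_s\le M$. When $T_s>M$, the placeholders may be moved from $-1$ to $0$, provided they are served first among bids at $0$. This proviso matters only when $p_s=0$, and it cannot be dropped. A principal who bids $0$ on every unit and wins every tie would sell $K$ units against any non-negative opposing bids, whereas the market lets it sell at most $D_s+M<K$.
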